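# Fit Less and Detect Later: The Optimal Cost of Decoupled Change Detection in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Model fitting dominates the cost of change point detection in high dimensions. Yang, Zhang, Liu and Liu showed that, in sparse mean and regression models, two rounds of lasso fits and a quadratic-time search attain the optimal localization rate, provided that an initial guess lies near every change point. We remove the initial guesses, extend the result to general losses and learners, and determine how much fitting is necessary. Our algorithm fixes all of its training sets in advance. If the signal is $\Upsilon$ times the usual threshold $s\log(np)$, it attains the optimal rate after reading $O(n/\Upsilon)$ of the $n$ observations. Its training sets have total size $O\{(n/\Upsilon)\log(n/\Delta_0)\}$, where $\Delta_0$ is the smallest spacing allowed. Increasing the budget by any diverging factor gives the limiting distributions of the full-data oracle. Both costs are optimal. No procedure based on comparing lasso fits can use training sets of smaller total order, even if it chooses them adaptively. In the mean model, no procedure of any kind can read a smaller order of observations.

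**Keywords:** Decoupled strategy, computational lower bound, sublinear algorithm, noisy binary search, limiting distribution

# 1 Introduction

Long sequences of high-dimensional measurements are seldom homogeneous. They are usually segmented by fitting a model to many stretches of data and comparing the resulting losses. When each fit is expensive, it matters how much fitting accurate segmentation requires.

We observe independent data points

$$Z_i\sim\mathbb P_j,\qquad t^*_{j-1}<i\le t^*_j,\quad j\in[k^*+1],\tag{1}$$

where $t_0^*=0$, $t^*_{k^*+1}=n$, and $k^*\ge0$ is unknown. The law $\mathbb P_j$ has a parameter $\theta_j^*$ in a space with a pseudometric $d$, and $l(z;\theta)$ is a real-valued loss. Put

$$n_j=t_j^*-t^*_{j-1},\qquad \Delta_j=n_j\wedge n_{j+1},\qquad \kappa_j=d(\theta_j^*,\theta^*_{j+1})>0,\qquad \rho_j=\kappa_j\wedge1,$$

and let $\Delta=\min_j\Delta_j$ and $\kappa=\min_j\kappa_j$. In the two leading examples, the parameters are $s$-sparse vectors in $\mathbb R^p$ and $d$ is the Euclidean distance.

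**Example 1** (Mean model). *Here $Z_i=X_i=\theta_j^*+\varepsilon_i$ and $l(Z_i;\theta)=\|X_i-\theta\|_2^2$. The $\varepsilon_i$ are i.i.d. and centered, with $\|v^\top\varepsilon_i\|_{\psi_1}\le C\|v\|_2$ for all $v$.*

**Example 2** (Linear regression model). *Here $Z_i=(y_i,X_i)$, $y_i=X_i^\top\theta_j^*+\varepsilon_i$ and $l(Z_i;\theta)=(y_i-X_i^\top\theta)^2$. The pairs $(X_i,\varepsilon_i)$ are i.i.d., with $\mathbb E\varepsilon_iX_i=0$, $\|\varepsilon_i\|_{\psi_2}\le C$, $\|v^\top X_i\|_{\psi_2}\le C\|v\|_2$ and $\Sigma=\mathbb EX_iX_i^\top\succeq cI$.*

Our starting point is the algorithm `DPFree` of Yang, Zhang, Liu and Liu (hereafter YZLL), which develops an idea of Kaul et al. (2019). It fits lasso estimators between user-supplied *initializers*, searches for the changes with these fits held fixed, and then refits and searches again. The cost is $O(n^2+\texttt{Lasso}(n,p))$. The main result (their Theorems 2 and 4 and Remark 4) gives $\hat k=k^*$, localization error $O_p(\kappa^{-2})$ and limiting distributions in the two examples. It requires

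$$\Delta\kappa^2\gtrsim\Upsilon s\log(np)\qquad\text{with }\Upsilon\gg s\log^2(np).\tag{2}$$

It also requires an initializer within distance $o(\Delta)$ of each unknown change point (their Assumption 1).

Other methods need no initializers, but they process the whole sample, usually many times. Xu et al. (2024) obtain limiting distributions in regression from $O(n^2)$ lasso fits. Li et al. (2023) reach the optimal rate at a cost of $O(n^2\Delta^{-1}\log^2n)$ times a dimension factor, under a condition like (2) and for bounded $k^*$. Optimistic search (Kovács et al. 2020) evaluates logarithmically many splits of an interval, each by refitting on that interval. Reliever (Qian et al. 2025) reuses fits from $O(n)$ prespecified intervals and is rate-optimal up to a logarithmic factor. For general learners, Qian et al. (2024) prove that cross-fitting is consistent, with a localization bound inflated by an accuracy parameter of the learner. Recent work extends the statistical theory further (e.g., Liu & Liu 2026, Maeng et al. 2026), again using all of the data.

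Sublinear cost is known to be possible for univariate means. Lu et al. (2017) recover the full-data rate from a sparse subsample followed by local dense sampling. Lazzaro & Pike-Burke (2025) and Graf & Thuot (2026) study adaptive queries to a noisy univariate step function. These problems involve no high-dimensional parameter. We know of no earlier lower bound on the fitting cost of high-dimensional segmentation.

## 1.1 Our contribution

The result of YZLL leaves three questions.

**(Q1)** Can all fits be made first, with no information on the locations of the changes?

**(Q2)** Do the optimal rate and the limiting distributions hold in the general model (1)?

**(Q3)** What is the least amount of fitting needed, and does adaptive fitting reduce it?

We answer them with an algorithm called `ThinFit`, whose budget is set by an integer stride $q\ge2$. Define the *volume* of a procedure as the sum of the sizes of its training sets; `DPFree` has volume $2n$. `ThinFit` has volume $O\{(n/q)\log n\}$ and reads at most $4n/q$ observations.

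For (Q1) and (Q2), Theorems 1–3 give consistency, the optimal rate and the oracle limits. They need no initializers and no segmentation penalty. The learner has to work only on i.i.d. samples, loss differences need only two moments, and $k^*$ may diverge. In Examples 1–2, the rate holds for $q\le c\Upsilon$ and the limits hold for $q=o(\Upsilon)$. Thus a large constant $\Upsilon$ suffices for the rate. Under (2) itself, the choice $q=\lceil\log^2(np)\rceil$ gives the rate and the limits from a vanishing fraction of the data.

For (Q3), Theorem 4 and Corollary 2 show that the optimal volume among procedures that compare lasso fits is of exact order

$$\frac n\Upsilon\,\log\frac n{\Delta_0},$$

where $\Delta_0$ is the smallest spacing allowed. The lower bound permits adaptive fitting, and the upper bound does not use it. Decoupling therefore loses at most a constant factor.

Several ingredients are borrowed. Deterministic multiscale intervals appear in Kovács et al. (2023) and Qian et al. (2025). Shortest-first selection follows Baranowski et al. (2019) and Pilliat et al. (2023), and out-of-sample losses follow Zou et al. (2020) and Qian et al. (2024). Subsampling before refinement is the idea of Lu et al. (2017), and voting over groups is the median-of-means device. The backtracking search is due to Feige et al. (1994); Lazzaro & Pike-Burke (2025) use backtracking for a univariate change. What is new is the guarantee for general learners at this cost, together with the matching lower bound on volume.

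## 1.2 Organization and notations

Section 2 describes the algorithm, Section 3 states the results, and Section 4 concludes. All proofs are in the supplementary material that follows.

**Notation.** We write $[x]=\{1,\dots,x\}$, and $\mathbb E_h$ and $\mathrm{sd}_h$ for the mean and standard deviation under $\mathbb P_h$. The norms $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$ are the sub-exponential and sub-Gaussian norms. Unnumbered constants $c,C>0$ depend only on the constants in the assumptions and may change between occurrences. A *comparison* is one evaluation of

$$w(Z_i;\theta,\theta')=l(Z_i;\theta)-l(Z_i;\theta').$$

An interval *covers* $t$ if it contains both $t$ and $t+1$.

# 2 A decoupled framework without initializers

A *learner* maps a sample to a parameter value. In Examples 1–2 we use the same lasso as YZLL, which on an index set $S$ returns

$$\underset{\theta}{\arg\min}\Big\{\sum_{i\in S}l(Z_i;\theta)+\lambda\sqrt{|S|}\,\|\theta\|_1\Big\}.\tag{3}$$

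## 2.1 Blocks and thinned fits

Let $g$ be the smallest power of two with $g\ge32\log n$. Let $m_0\ge g$ be a power of two with $m_0q\le n$; the default is $m_0=g$.

For $m\in\{m_0,2m_0,4m_0,\dots\}$, a *block of size $m$* is an interval $((a-1)mq,amq]\subseteq(0,n]$ with $a$ an integer. It contains $m$ *training indices* $i\equiv-1\pmod q$ and $m$ *test indices* $i\equiv0\pmod q$. For every block $B$, let $\hat\theta_B$ be the output of the learner on its training indices. No other fits are made.

## 2.2 Preliminary step

A *window* is a union of three consecutive blocks of the same size $m$. Let $B^-$ and $B^+$ be its left and right outer blocks. Divide the test indices of each into $g$ consecutive groups of size $m/g$, denoted by $G_r^-$ and $G_r^+$, and set

$$T_r=\sum_{i\in G_r^+}w(Z_i;\hat\theta_{B^-},\hat\theta_{B^+})-\sum_{i\in G_r^-}w(Z_i;\hat\theta_{B^-},\hat\theta_{B^+}),\qquad r\in[g].$$

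*Flag* the window if at least $3g/4$ of the $T_r$ are positive.

Go through the flagged windows in order of increasing length, and keep a window if it is disjoint from all those already kept. List the kept windows from left to right as $K_1,\dots,K_{\hat k}$. The preliminary estimator $\hat t_j$ is the first index of $K_j$. Put $\hat t_0=0$, $\hat t_{\hat k+1}=n$ and $\hat n_h=\hat t_h-\hat t_{h-1}$.

## 2.3 Refinement by noisy search

For $h\in[\hat k+1]$, let $m$ be the largest power of two with $mq\le\hat n_h/8$. The *anchor* $A_h$ is the block of size $m$ that, as a real interval, contains $(\hat t_{h-1}+\hat t_h)/2$. To refine $\hat t_j$, define

$$w_i=w(Z_i;\hat\theta_{A_j},\hat\theta_{A_{j+1}}),\qquad b=\Big\lfloor\frac{\hat n_j\wedge\hat n_{j+1}}{8qg}\Big\rfloor,$$

with $w_i=0$ for $i\notin[n]$. If an anchor does not exist or $b=0$, return $\hat t_j$. The scores $w_i$ tend to be negative before the change and positive after it. They are computed only when needed.

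**Cells.** Cell $a$ is the interval $((a-1)gb,agb]$, divided into $g$ consecutive *pieces* of length $b$. Let $a_-,\dots,a_+$ be the cells that meet $K_j$. The cell containing the change gives unreliable signs, so we run three searches, only one of which can use that cell.

Search $e\in\{1,2,3\}$ lists the cells $a_--e+3v$ for $v=1,\dots,M$, where $M\ge0$ is the largest integer with $a_--e+3M\le a_+$. It seeks the number $v^*\in\{0,\dots,M\}$ of listed cells that precede the change.

**One search.** Form a binary tree by labeling the root $\{0,\dots,M\}$ and halving the labels until they are singletons. Below each leaf, attach an infinite path with the same label. Start at the root and perform $g$ rounds.

In round $r$, the question "is $v^*\ge v$?" is answered yes for $v=0$ and no for $v=M+1$. For $v\in[M]$, it is answered yes exactly when the scores in the $r$-th piece of the $v$-th listed cell have a negative sum.

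At a node labeled $\{x,\dots,y\}$, ask this question for $v=x$ and $v=y+1$. If the answers are yes and no, respectively, move to a child, using a third question to choose when there are two children. Otherwise move to the parent. After $g$ rounds, let $\hat v$ be the smallest element of the current label, and output $a_--e+3\hat v$.

**Final estimator.** Let $\hat a$ be the median of the three outputs and put $u=(\hat a-1)gb$. With ties broken to the left, set

$$\hat t_j^r=\underset{u\le t\le u+4gb}{\arg\min}\ \sum_{i=u+1}^tw_i.\tag{4}$$

## 2.4 Algorithm `ThinFit` and its cost

`ThinFit` performs the steps of Sections 2.1–2.3 in order. Let $L=\lfloor\log_2\{n/(m_0q)\}\rfloor+1$ be the number of block sizes.

**Lemma 1.** *On every data set, `ThinFit` has volume at most $Ln/q$, makes at most $2(L+1)n/q$ comparisons, and reads at most $4n/q$ observations. The remaining work is $O(Ln/q)$ scalar operations.*

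If $\texttt{Lasso}(m,p)/m$ is nondecreasing in $m$, the total fitting time is thus at most $(L/q)\,\texttt{Lasso}(n,p)$.

# 3 Theoretical results

We make one assumption on the loss, one on the learner, and one on the spacing. Write $w_j^*(z)=w(z;\theta_j^*,\theta_{j+1}^*)$.

**Assumption A.** *There are constants $c_0,C_0>0$ such that the following hold for all $j\in[k^*]$.*

***a.*** *$\mathbb E_jw_j^*\le-c_0\kappa_j^2$ and $\mathbb E_{j+1}w_j^*\ge c_0\kappa_j^2$.*

***b.*** *For $h\in\{j,j+1\}$ and all $\theta,\theta'$ within distance $2\kappa_j$ of $\theta_h^*$,*

$$|\mathbb E_hw(Z;\theta,\theta')|\le C_0\kappa_j\,d(\theta,\theta'),\qquad \mathrm{sd}_h\,w(Z;\theta,\theta')\le C_0(1\vee\kappa_j)\,d(\theta,\theta').$$

We call the loss *light-tailed* if the last bound also holds for the $\psi_1$-norm of $w-\mathbb E_hw$. Put $\eta_0=\min\{1/2,c_0/(4C_0)\}$.

**Assumption B.** *There are $\eta\in(0,\eta_0]$, $\delta\ge0$ and numbers $m_j$, $j\in[k^*]$, with the following property. Given $m\ge m_j$ i.i.d. observations from $\mathbb P_h$, where $h\in\{j,j+1\}$, the learner returns a value within distance $\eta\kappa_j$ of $\theta_h^*$ with probability at least $1-\delta$.*

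**Assumption C.** *For a sufficiently large constant $C_1=C_1(c_0,C_0)$ and all $j\in[k^*]$,*

$$\Delta_j\ge C_1q\max\{m_0,\ m_j,\ \rho_j^{-2}\log n\}.$$

Nothing is assumed about fits on samples that contain a change. Assumption C is local, so large jumps with short segments may coexist with small jumps with long segments. The algorithm does not use $\eta$, $\delta$, $\kappa_j$ or $m_j$ for $j\ge1$.

## 3.1 Results for the preliminary step

**Theorem 1.** *(i) Under model (1) alone, with probability at least $1-n^{-3}$ every flagged window covers a change point. In particular, $\hat k\le k^*$.*

*(ii) Under Assumptions A–C, with probability at least $1-34k^*\delta-2n^{-3}$ we have $\hat k=k^*$, and each $K_j$ covers $t_j^*$ and has length at most $\Delta_j/16$.*

Part (i) holds because the $T_r$ of a homogeneous window are symmetric, however poor the fits are. This replaces the penalty $\gamma$ of `DPFree`, whose admissible range depends on $s$, $\Delta$ and $\kappa$.

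## 3.2 Results for the refinement step

**Theorem 2.** *Under Assumptions A–C, there is an event $\mathcal E\subseteq\{\hat k=k^*\}$ with $\mathbb P(\mathcal E)\ge1-34k^*\delta-514n^{-2}$ such that, for all $j\in[k^*]$ and $x>0$,*

$$\mathbb P\big(\mathcal E\cap\{\rho_j^2|\hat t_j^r-t_j^*|\ge x\}\big)\le C/x.$$

*For a light-tailed loss, the bound improves to $Ce^{-cx}$.*

The tail bound involves neither $q$ nor the complexity of the model. If $k^*\delta\to0$ and the loss is light-tailed, a union bound gives

$$\max_j\rho_j^2|\hat t_j^r-t_j^*|=O_p\{\log(2k^*)\}.\tag{5}$$

For bounded $k^*$ and bounded jumps, this is the rate in Theorem 4 of YZLL. For diverging $k^*$, the logarithm is needed even for univariate Gaussian data (Verzelen et al. 2023).

Let $Y_j^-$ have the law of $-w_j^*$ under $\mathbb P_j$, and let $Y_j^+$ have the law of $w_j^*$ under $\mathbb P_{j+1}$.

**Theorem 3.** *Suppose Assumptions A–C hold, with $\eta\to0$ and $k^*\delta\to0$ as $n\to\infty$.*

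*(i) (Vanishing regime) Suppose $\kappa_j\to0$, $\mathbb EY_j^\pm/\kappa_j^2\to\varpi_\pm$ and $\mathrm{sd}(Y_j^\pm)/\kappa_j\to\sigma_\pm>0$, and that $(Y_j^\pm/\kappa_j)^2$ is uniformly integrable. Then, for a two-sided standard Brownian motion $\mathbb M$,*

$$\kappa_j^2(\hat t_j^r-t_j^*)\xrightarrow{\mathscr D}\underset{x\in\mathbb R}{\arg\min}\{\varpi_{\operatorname{sgn}x}|x|+\sigma_{\operatorname{sgn}x}\mathbb M(x)\}.$$

*(ii) (Non-vanishing regime) Suppose $\kappa_j\to\varrho\in(0,\infty)$ and that $Y_j^\pm$ converge weakly to continuous laws $F_\pm$. Let $\mathbb W$ be the two-sided random walk with $\mathbb W(0)=0$ and independent steps of law $F_-$ to the left and $F_+$ to the right. Then*

$$\hat t_j^r-t_j^*\xrightarrow{\mathscr D}\underset{r\in\mathbb Z}{\arg\min}\ \mathbb W(r).$$

*For any fixed finite set of indices, each in one of the two regimes, the convergence is joint and the limits are independent.*

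These are the limits of the oracle that knows the parameters and reads all the data. They take the form given in Remark 4 of YZLL.

## 3.3 Mean, regression and other models

**Corollary 1.** *In Example 1 or 2, use the lasso (3) with $\lambda=C_\lambda\sqrt{\log(np)}$ for a sufficiently large constant $C_\lambda$. Suppose*

$$\Delta_j\rho_j^2\ge\Upsilon s\log(np)\quad\text{for all }j\in[k^*],\qquad 2\le q\le c\Upsilon,$$

*where $c$ is a small constant. Take $m_0=g$, or any larger power of two with $C_1qm_0\le\Delta$. Then $\mathbb P(\hat k=k^*)\ge1-Cn^{-2}$, and the exponential bound of Theorem 2 and the rate (5) hold. If $q=o(\Upsilon)$, Theorem 3 applies in both regimes.*

For instance, let $\Delta\asymp n$ and $\kappa\asymp1$. Then we may take $q\asymp n/\{s\log(np)\}$. All changes are located to within $O_p(1)$ from $O(s\log(np))$ observations, which is the sample size of a single lasso fit of constant accuracy.

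**Remark 1** (Other models). *Assumption A also holds for quantile regression and for nonparametric regression with finite-variance noise, under the conditions in Section S.4. For these models, any estimator with an i.i.d. guarantee as in Assumption B yields Theorems 1–3.*

## 3.4 Optimality of the cost

Consider Examples 1–2 with standard Gaussian noise and, in Example 2, covariates $X_i\sim N(0,I_p)$ independent of the noise. Let $\mathcal P(\Upsilon,\Delta_0)$ consist of the identically zero parameter sequence and all sequences of $s$-sparse parameters with $\Delta\ge\Delta_0$ and $\Delta\kappa^2\ge\Upsilon s\log(np)$. Assume

$$p\ge n,\qquad s\le p^{1/4},\qquad\Upsilon\ge1,\qquad\Upsilon s\log(np)\le\Delta_0\le n/16.\tag{6}$$

A procedure is *successful* if $\mathbb P(\hat k=k^*)\ge3/4$ throughout $\mathcal P(\Upsilon,\Delta_0)$. It may be randomized, and it may know $s$, $\Upsilon$ and $\Delta_0$. Costs are measured in the worst case.

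A *fit-and-compare procedure* first fixes a family $\mathcal S$ of at most $n^6$ index sets, each of size at least $\log(np)$. The family may, for example, contain all intervals and arithmetic progressions of such sizes. The procedure then accesses the data through two operations, in any adaptive order.

- It computes the lasso (3) on some $S\in\mathcal S$, with any $\lambda\ge C_*\sqrt{\log(np)}$. Here $C_*$ is a sufficiently large absolute constant.
- It makes a comparison at any observation between two parameters, each of which is an earlier fit or zero.

Comparisons are free and unlimited. At this level of $\lambda$, and with this minimal training size, the class contains `DPFree` and `ThinFit`. It also contains $\ell_0$-penalized partitioning with lasso fits, including its coarse-grid, Reliever and cross-fitted versions.

**Theorem 4.** *Assume (6) and let $n$ exceed an absolute constant.*

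*(i) In both models, every successful fit-and-compare procedure has volume at least*

$$\frac n{300\,\Upsilon}\log_2\frac n{\Delta_0}.$$

*(ii) In the mean model, (i) remains true if the procedure may also make $np/\{150\Upsilon s\log(np)\}$ comparisons between arbitrary, adaptively chosen parameters.*

*(iii) In the mean model, every successful procedure of any kind reads at least $n/(64\Upsilon)$ observations.*

**Corollary 2.** *Assume (6) and let $\Upsilon$ exceed an absolute constant. In both models, the least volume of a successful fit-and-compare procedure is of order $(n/\Upsilon)\log(n/\Delta_0)$. In the mean model, the least number of observations read by any successful procedure is of order $n/\Upsilon$. One run of `ThinFit` attains both orders together with the rate (5).*

The logarithm arises because one fit can serve many scales only at a geometrically decreasing efficiency. As a result, the volume $O(n)$ of `DPFree` suffices for a successful fit-and-compare procedure if and only if $\Upsilon\gtrsim\log(n/\Delta_0)$. Theorem 2 of YZLL allows $\Upsilon$ to diverge arbitrarily slowly. Its assumption on the initializers therefore cannot be removed at the same volume.

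**Remark 2** (Limits at the optimal volume). *In Corollary 2 we take $q\asymp\Upsilon$, so $\eta$ does not vanish. Suppose we then refit each anchor on every $\lceil q/L\rceil$-th observation. The anchors are disjoint, so this adds at most $Ln/q$ to the volume. It reduces their $\eta^2$ to $O\{1/(q\wedge L)\}$. The refinement proofs use only that an anchor fit is accurate and depends on the data in its own block. Hence the limits of Theorem 3 hold at the optimal order of volume whenever $\Upsilon\to\infty$ and $n/\Delta_0\to\infty$.*

# 4 Conclusions

A fixed collection of thinned fits suffices for optimal localization in the general model (1). In sparse mean and regression models, its volume is optimal among all adaptive procedures that compare lasso fits.

The results have three limitations. The logarithmic factor in the lower bound is proved only for fit-and-compare procedures; the unrestricted bound is Theorem 4(iii). We treat independent observations, so the time series extension outlined by YZLL is not covered. Finally, the constants were chosen to keep the proofs short, and we report no numerical experiments.

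# Supplementary material

## S.1 Proof of Lemma 1 and auxiliary results

*Proof of Lemma 1.* The blocks of one size contain at most $n/q$ training indices and at most $n/q$ test indices. Each block is an outer block of at most two windows. The volume is therefore at most $Ln/q$, and the preliminary step makes at most $2Ln/q$ comparisons. Fitting and testing together read at most $2n/q$ observations.

Refining $\hat t_j$ takes at most $9gb$ comparisons for the three searches and $4gb$ for (4). Since $13gb\le13\hat n_j/(8q)$, the total over $j$ is at most $2n/q$. Disjointness of windows can be checked by marking the blocks of size $m_0$ already used, at cost $O(n/q)$ per size. ∎

Call a pair $(\theta,\theta')$ *$j$-accurate* if $d(\theta,\theta_j^*)\le\eta\kappa_j$ and $d(\theta',\theta_{j+1}^*)\le\eta\kappa_j$.

**Lemma S.1.** *Let $(\theta,\theta')$ be a fixed $j$-accurate pair and write $w=w(\cdot\,;\theta,\theta')$. Under Assumption A, for $h\in\{j,j+1\}$,*

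$$|\mathbb E_h(w-w_j^*)|\le2C_0\eta\kappa_j^2,\qquad\mathrm{sd}_h(w-w_j^*)\le2C_0\eta(1\vee\kappa_j)\kappa_j.\tag{7}$$

*Let $S_r$ be the partial sums of i.i.d. copies of $-w$ under $\mathbb P_j$, or of $w$ under $\mathbb P_{j+1}$. For every integer $r_0\ge1$,*

$$\mathbb P(S_r\le0\text{ for some }r\ge r_0)\le\frac{32C_0^2}{c_0^2\rho_j^2r_0}.\tag{8}$$

*For a light-tailed loss, this probability is at most $\exp(-c\rho_j^2r_0)$.*

*Proof.* We have $w-w_j^*=w(\cdot\,;\theta,\theta_j^*)-w(\cdot\,;\theta',\theta_{j+1}^*)$. All four parameters lie within $2\kappa_j$ of $\theta_h^*$, so Assumption A**b** gives (7).

Let $Y$ be one summand of $S_r$ divided by $1\vee\kappa_j^2$. Assumption A, the bound (7), $\eta\le\eta_0$ and $d(\theta,\theta')\le2\kappa_j$ give

$$\mathbb EY\ge c_0\rho_j^2/2,\qquad\mathrm{sd}(Y)\le2C_0\rho_j.$$

By the Hájek–Rényi inequality, the probability in (8) is at most

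$$\frac{\mathrm{Var}\,Y}{(\mathbb EY)^2}\Big(\frac1{r_0}+\sum_{r>r_0}\frac1{r^2}\Big)\le\frac{2\,\mathrm{Var}\,Y}{r_0(\mathbb EY)^2},$$

which proves (8).

In the light-tailed case, $\|Y-\mathbb EY\|_{\psi_1}\le2C_0\rho_j\le2C_0$. For a small constant $\tau>0$,

$$\mathbb Ee^{-\tau Y}\le\exp(-\tau c_0\rho_j^2/2+C\tau^2\rho_j^2)\le\exp(-c\rho_j^2).$$

Now apply the maximal inequality to the nonnegative supermartingale $\exp\{-\tau S_r/(1\vee\kappa_j^2)\}$, $r\ge r_0$. ∎

Put $b_j=1536\,C_0^2/(c_0\rho_j)^2$. By (8),

$$\mathbb P(S_r\le0)\le1/48\qquad\text{for every integer }r\ge b_j.\tag{9}$$

**Lemma S.2.** *Suppose each of $g$ successive events has conditional probability at most $1/16$ given the past. Then at least $g/4$ of them occur with probability at most $n^{-4}$.*

*Proof.* If $N$ of them occur, then $\mathbb E4^N\le(19/16)^g$. Hence $\mathbb P(N\ge g/4)\le4^{-g/4}(19/16)^g\le e^{-g/8}\le n^{-4}$. ∎

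## S.2 Proof of Theorem 1

(i) A window that covers no change point lies in one segment. Given the training data, each $T_r$ is then a difference of two independent, identically distributed sums, and the $T_r$ are independent. Each is positive with probability at most $1/2$. By Hoeffding's inequality, the window is flagged with probability at most $e^{-g/8}\le n^{-4}$. There are at most $n$ windows. Since the kept windows are disjoint, $\hat k\le k^*$ follows.

(ii) We first identify the few fits that must be accurate.

For each $j$, let $m$ be the largest power of two with $3mq\le\Delta_j/16$, so that $m>\Delta_j/(96q)$. By Assumption C and $g<64\log n$, we have $m\ge m_0\vee m_j$ and $m/g\ge b_j$. Let $W_j$ be the window of size-$m$ blocks whose middle block contains $t_j^*$. It covers $t_j^*$, and its outer blocks lie in segments $j$ and $j+1$.

Next, let $\mathcal C_h$ be the set of blocks of length greater than $n_h/20$ that lie in the middle half

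$$(t_{h-1}^*+n_h/4,\ t_h^*-n_h/4]$$

of segment $h$. Block lengths double, so $|\mathcal C_h|\le9+4+2+1=16$. Every block in $\mathcal C_j\cup\mathcal C_{j+1}$ has size greater than $\Delta_j/(20q)\ge m_j$.

Let $\mathcal E_0$ be the event that, for every $j$, the outer blocks of $W_j$ and all pairs in $\mathcal C_j\times\mathcal C_{j+1}$ give $j$-accurate pairs of fits. These blocks are deterministic, and there are at most 34 for each $j$. Assumption B gives $\mathbb P(\mathcal E_0^c)\le34k^*\delta$.

Condition on training data for which $\mathcal E_0$ holds. In $W_j$, the event $T_r\le0$ requires the left group sum to be nonnegative or the right group sum to be nonpositive. By (9), this has probability at most $2/48$. By Lemma S.2, $W_j$ is flagged except with probability $n^{-4}$.

Let $\mathcal E_1$ be the event that $\mathcal E_0$ holds, all $W_j$ are flagged, and the conclusion of (i) holds. Then $\mathbb P(\mathcal E_1^c)\le34k^*\delta+2n^{-3}$.

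On $\mathcal E_1$, each $W_j$ meets a kept window $K$ with $|K|\le|W_j|$, possibly $W_j$ itself. All points of $K$ are within $\Delta_j/8$ of $t_j^*$. Since $K$ covers a change point, it covers $t_j^*$ and no other. This gives $k^*$ distinct kept windows. Any further kept window would also cover a change point and so would meet one of them, which is impossible. ∎

## S.3 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* The refinement reuses observations from the preliminary step. We handle this dependence by union bounds over deterministic choices.

**Step 1: the anchors.** On $\mathcal E_1$, both endpoints of segment $h$ are estimated to within $n_h/16$. Hence $7n_h/8\le\hat n_h\le9n_h/8$, and the midpoint is estimated to within $n_h/16$.

The length prescribed for $A_h$ thus lies in $(7n_h/128,\,9n_h/64]$. It exceeds $n_h/20\ge m_0q$, so the anchor exists. Its points lie within $13n_h/64<n_h/4$ of the true midpoint. Therefore $A_h\in\mathcal C_h$.

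By Assumption C and $q\ge2$, the value of $b$ used for change $j$ satisfies

$$b\ge b_j,\qquad gb\le9\Delta_j/128.\tag{10}$$

Put $U_j=(t_j^*-\Delta_j/4,\ t_j^*+\Delta_j/4]$. This interval is disjoint from every block in $\mathcal C_j\cup\mathcal C_{j+1}$. For each fixed pair in $\mathcal C_j\times\mathcal C_{j+1}$, the two fits are therefore independent of the observations in $U_j$.

**Step 2: the searches.** Fix a window $K$ of length at most $\Delta_j/16$ that covers $t_j^*$, an integer $b$ satisfying (10), and a pair in $\mathcal C_j\times\mathcal C_{j+1}$. Condition on the two fits and suppose that they are $j$-accurate. Consider the three searches run with these inputs. By (10), all cells that meet $K$ lie in $U_j$.

Let $a^*$ be the cell containing $t_j^*$. Two of the searches do not list $a^*$; consider one of them. Each of its cells lies entirely in segment $j$ or entirely in segment $j+1$. Round $r$ uses only $r$-th pieces, which earlier rounds of this search have not read. By (9), the conditional probability of any wrong answer in that round is at most $3/48=1/16$. By Lemma S.2, the number $f$ of rounds with a wrong answer is below $g/4$, except with probability $n^{-4}$.

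The nodes whose labels contain $v^*$ form an infinite path from the root. Let $z$ be its node at depth $g$. A round with correct answers moves up if the current label excludes $v^*$, and moves down this path otherwise. The depth before any round is below $g$, so such a round reduces the distance to $z$ by one. Any other round increases the distance by at most one.

The final distance to $z$ is therefore at most $g-(g-f)+f<g/2$. The leaf $\{v^*\}$ has depth at most $\lceil\log_2(n+1)\rceil\le g/2$. Hence the final label is $\{v^*\}$, and the output is the largest integer below $a^*$ in the residue class of this search.

The two searches thus output $a^*-2$ and $a^*-1$. Whatever the third search does, $\hat a\in\{a^*-2,a^*-1\}$. It follows that

$$[t_j^*-gb,\ t_j^*+gb]\subseteq[u,\ u+4gb]\subseteq[t_j^*-3gb,\ t_j^*+3gb]\subseteq U_j.\tag{11}$$

There are at most $n$ choices of $K$, and $K$ determines $j$. There are at most $n$ choices of $b$ and at most 256 pairs. Remove from $\mathcal E_1$ the event that, for some choice with accurate fits, one of the two searches fails. This event has probability at most $512n^{-2}$. Call the remainder $\mathcal E$. It has the stated probability, and on it (11) holds for the actual inputs and every $j$.

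**Step 3: the final minimization.** For a pair $P\in\mathcal C_j\times\mathcal C_{j+1}$ with scores $w_i^P$, define

$$Q^P(r)=\sum_{i=t_j^*+1}^{t_j^*+r}w_i^P\quad(r\ge0),\qquad Q^P(r)=-\sum_{i=t_j^*+r+1}^{t_j^*}w_i^P\quad(r<0),\tag{12}$$

for $|r|<\Delta_j/4$. Let $\hat P=(A_j,A_{j+1})$ and $\hat r=\hat t_j^r-t_j^*$. On $\mathcal E$, (4) and (11) give $Q^{\hat P}(\hat r)\le Q^{\hat P}(0)=0$.

So on $\mathcal E\cap\{\rho_j^2|\hat r|\ge x\}$, some pair $P$ has $j$-accurate fits and satisfies $Q^P(r)\le0$ for some $|r|\ge r_0=\lceil x/\rho_j^2\rceil$. For fixed $P$, and conditionally on its fits, each side of $Q^P$ is a random walk as in Lemma S.1. A union bound over two sides and at most 256 pairs gives both tail bounds. ∎

*Proof of Theorem 3.* Define $Q_j^*$ by (12) with the scores $w_j^*(Z_i)$. In both regimes $\kappa_j$ is bounded. Fix $x>0$. On $\mathcal E$ we have $gb\kappa_j^2\ge gb_j\kappa_j^2\ge cg\to\infty$. By (11), the range $|r|\le x\kappa_j^{-2}+1$ eventually lies inside the range searched in (4).

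For a fixed pair $P$ with accurate fits, (7) and Kolmogorov's inequality give

$$\max_{|r|\le x\kappa_j^{-2}+1}|Q^P(r)-Q_j^*(r)|=O_p(\eta)=o_p(1),$$

conditionally on the fits and uniformly in their values. There are at most 256 pairs and $\mathbb P(\mathcal E)\to1$, so the same holds for $P=\hat P$.

In regime (i), uniform integrability gives the Lindeberg condition. By the invariance principle for triangular arrays, the linear interpolation of $y\mapsto Q_j^*(y/\kappa_j^2)$ converges weakly on compact intervals to the stated process. In regime (ii), $Q_j^*$ converges to $\mathbb W$ on finite sets. The steps of $\mathbb W$ have positive means, because $\mathbb EY_j^\pm\ge c_0\kappa_j^2$ and the second moments are bounded.

The processes $Q_j^*$ for different $j$ use the disjoint sets $U_j$. Their convergence is therefore joint, with independent limits. The same then holds for the processes $Q^{\hat P}$.

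Almost surely, each limit process tends to $+\infty$ in both directions and has a unique minimizer, both globally and on a given interval $[-x,x]$. By the continuous mapping theorem, the leftmost minimizers restricted to $[-x,x]$ converge jointly. On $\mathcal E$, the normalized error equals this restricted minimizer whenever it lies in $[-x,x]$. Theorem 2 bounds the probability of the contrary by $C/x$. Letting $x\to\infty$ completes the proof. ∎

## S.4 Proofs for Section 3.3

*Proof of Corollary 1.* Under $\mathbb P_h$, the difference $w(Z;\theta,\theta')$ in the two examples equals, respectively,

$$(\theta'-\theta)^\top(2\varepsilon+2\theta_h^*-\theta-\theta')\qquad\text{and}\qquad X^\top(\theta'-\theta)\{2\varepsilon+X^\top(2\theta_h^*-\theta-\theta')\}.$$

Its mean is $(\theta'-\theta)^\top\Sigma(2\theta_h^*-\theta-\theta')$, with $\Sigma=I$ in Example 1. This gives Assumption A**a** and the first bound in A**b**. The $\psi_1$ bound, and with it the bound on the standard deviation, is immediate in Example 1. In Example 2 it follows from $\|UV\|_{\psi_1}\le\|U\|_{\psi_2}\|V\|_{\psi_2}$.

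We next recall the standard lasso bound. For some $C_3\ge64$ and every i.i.d. sample of size $m\ge C_3s\log(np)$,

$$\mathbb P\{\|\hat\theta-\theta_h^*\|_2^2>C_3s\log(np)/m\}\le n^{-3}.\tag{13}$$

Indeed, by Bernstein's inequality, the sum of the $\varepsilon_i$ in Example 1, or of the $\varepsilon_iX_i$ in Example 2, has sup-norm at most $\lambda\sqrt m/4$, except with probability $n^{-3}/2$. Let $v=\hat\theta-\theta_h^*$, let $J$ be the support of $\theta_h^*$, and let $\hat\Sigma$ be $I$ or the sample Gram matrix, respectively. Comparing the objective (3) at $\hat\theta$ and $\theta_h^*$ gives

$$m\,v^\top\hat\Sigma v\le\tfrac12\lambda\sqrt m\,(3\|v_J\|_1-\|v_{J^c}\|_1).$$

Hence $\|v\|_1\le4\sqrt s\|v\|_2$, and (13) follows once $v^\top\hat\Sigma v\ge c\|v\|_2^2$ on this cone.

In Example 2 we use the matrix deviation inequality (Liaw et al. 2017). It states that if $A$ has $m$ independent isotropic rows of bounded sub-Gaussian norm, and $T$ is a bounded set of Gaussian width $\omega(T)$, then with probability at least $1-2e^{-t^2}$,

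$$\sup_{x\in T}\big|\|Ax\|_2-\sqrt m\|x\|_2\big|\le C\Big\{\omega(T)+t\sup_{x\in T}\|x\|_2\Big\}.$$

Apply it to the rows $\Sigma^{-1/2}X_i$, with $t^2=\log(4n^3)$ and $T=\{\Sigma^{1/2}v:\|v\|_2=1,\|v\|_1\le4\sqrt s\}$. Since $\omega(T)\le C\sqrt{s\log(np)}$, the required bound on the cone holds.

By (13), Assumption B holds for any $\eta\le\eta_0$, with $\delta=n^{-3}$ and $m_j=C_3s\log(np)/(\eta\rho_j)^2$. Choose $\eta^2=C_1C_3q/\Upsilon$, which is at most $\eta_0^2$ when $c$ is small. Then $C_1qm_j\le\Delta_j$ and $m_j\ge g\vee\rho_j^{-2}\log n$, so Assumption C holds. Finally, $q=o(\Upsilon)$ gives $\eta\to0$. ∎

*Verification of Remark 1.* For nonparametric regression, let $y=\theta_h^*(X)+\varepsilon$, where $X$ has the same law in all segments, $\mathbb E(\varepsilon\mid X)=0$ and $\mathbb E(\varepsilon^2\mid X)\le C$. Take the squared loss, uniformly bounded functions $\theta$, and the $L_2$ distance under the law of $X$. Then

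$$w=(\theta'-\theta)(X)\{2\varepsilon+(2\theta_h^*-\theta-\theta')(X)\}.$$

Assumption A**a** holds with $c_0=1$. The Cauchy–Schwarz inequality gives $|\mathbb E_hw|\le4\kappa_jd(\theta,\theta')$, and boundedness gives $\mathbb E_hw^2\le Cd(\theta,\theta')^2$.

For linear $\tau$-quantile regression, take the check loss, covariates as in Example 2, and bounded jumps. Let the conditional error distribution $F(\cdot\mid X)$ satisfy $F(0\mid X)=\tau$, with a density that is bounded above everywhere and bounded away from zero on $[-1,1]$. The excess risk at $\theta=\theta_h^*+v$ is

$$\mathbb E\int_0^{X^\top v}\{F(t\mid X)-\tau\}\,dt.$$

This is at least $c\,\mathbb E\{(X^\top v)^2\wedge1\}$, which is at least $c\|v\|_2^2$ for bounded $v$ by the Paley–Zygmund inequality. This gives A**a**. The upper bound on the density and the Cauchy–Schwarz inequality give the first bound in A**b**. The second follows from $|w|\le|X^\top(\theta-\theta')|$. ∎

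## S.5 Proofs for Section 3.4

*Proof of Theorem 4.* Write $\mathbb P_0$ for the law under the zero sequence.

**The prior.** Let $\mathcal D$ be the set of powers of two in $[\Delta_0,n/4]$ and put $H=|\mathcal D|$. For $D\in\mathcal D$, define

$$\mathcal B_D=\{((a-1)D,aD]:2\le a\le\lfloor n/D\rfloor-1\},\qquad\kappa_D^2=\Upsilon s\log(np)/D\le1.$$

Since $\lfloor x\rfloor-2\ge x/3$ for $x\ge4$, we have

$$|\mathcal B_D|\ge\frac n{3D},\qquad H\ge\frac13\log_2\frac n{\Delta_0}.$$

Draw $D$ uniformly from $\mathcal D$, and then $B$ uniformly from $\mathcal B_D$. Fix $s$ disjoint groups of $\lfloor p/s\rfloor$ coordinates. Independently of $B$ given $D$, draw $\theta$ by choosing one uniform coordinate in each group and giving it the value $\pm\kappa_D/\sqrt s$ with a fair sign. The other coordinates are zero.

Let $\mathbb P_{B,\theta}$ be the law with parameter $\theta$ on $B$ and zero elsewhere. It belongs to $\mathcal P(\Upsilon,\Delta_0)$ and has $k^*=2$. Denote the prior by $\pi$.

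**Proof of (i).** Say that a set $S$ *exposes* $B\in\mathcal B_D$ if

$$|S\cap B|^2>|S|D/\Upsilon.$$

This forces $D<|S|\Upsilon$. The members of $\mathcal B_D$ are disjoint, so $S$ exposes at most $\sqrt{|S|\Upsilon/D}$ of them. Summing a geometric series gives

$$\pi(S\text{ exposes }B)\le\frac1H\sum_{D\in\mathcal D,\ D<|S|\Upsilon}\frac{3D}n\sqrt{\frac{|S|\Upsilon}D}\le\frac{11\,|S|\Upsilon}{Hn}.\tag{14}$$

Let $\xi_i=X_i$ in the mean model and $\xi_i=y_iX_i$ in the regression model. Then $\mathbb E\xi_i$ is the parameter at time $i$. The coordinates of $\xi_i$ have bounded $\psi_1$-norm, because $\kappa_D\le1$. By Bernstein's inequality and a union bound, there is an absolute constant $C_4$ such that the event

$$\mathcal G=\Big\{\Big\|\sum_{i\in S}(\xi_i-\mathbb E\xi_i)\Big\|_\infty\le C_4\sqrt{|S|\log(np)}\ \text{ for all }S\in\mathcal S\Big\}$$

has probability at least $1-1/n$ under $\mathbb P_0$ and under each $\mathbb P_{B,\theta}$.

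If $S$ does not expose $B$, then

$$\Big\|\sum_{i\in S}\mathbb E\xi_i\Big\|_\infty=|S\cap B|\,\kappa_D/\sqrt s\le\sqrt{|S|\log(np)}.$$

Zero is the unique solution of (3) whenever $\|\sum_{i\in S}\xi_i\|_\infty<\lambda\sqrt{|S|}/2$. Take $C_*>2(C_4+1)$. On $\mathcal G$, every fit is then zero under $\mathbb P_0$, and every fit on a set that does not expose $B$ is zero under $\mathbb P_{B,\theta}$.

Suppose that $\Pi$ is successful with volume $V\le Hn/(100\Upsilon)$. We may assume that it halts rather than exceed its budgets, whatever answers it receives. Let $\Pi_0$ be the same program, with the same random seed, but with every fit answered by zero. Let $F_B$ be the event that $\Pi_0$ outputs $\hat k=0$ and requests no set that exposes $B$.

Under $\mathbb P_{B,\theta}$, induction over the requests shows that $\Pi$ and $\Pi_0$ coincide on $\mathcal G\cap F_B$. On this event $\Pi$ is wrong, so

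$$\mathbb P_{B,\theta}(F_B)\le1/4+1/n.\tag{15}$$

Under $\mathbb P_0$, the two programs coincide on $\mathcal G$. The run of $\Pi_0$ is then independent of the draw from $\pi$, so we may sum (14) over its requests. This gives

$$\mathbb E_\pi\mathbb P_0(F_B)\ge\frac34-\frac1n-\frac{11V\Upsilon}{Hn}\ge0.64-\frac1n.\tag{16}$$

All comparisons made by $\Pi_0$ are between zero and zero, so $\Pi_0$ does not depend on the data. Thus $\mathbb P_{B,\theta}(F_B)=\mathbb P_0(F_B)$, and (15) contradicts (16). Hence $V>Hn/(100\Upsilon)$, which proves (i).

**Proof of (ii).** Let $\Pi_0$ receive true answers to its additional comparisons, of which there are at most $N=np/\{150\Upsilon s\log(np)\}$. The bounds (15) and (16) are unchanged. We bound the information in these answers as in adaptive sensing (Arias-Castro et al. 2013).

A comparison in the mean model is an affine function of one linear measurement of one $X_i$. Orthogonalize its direction against the directions already measured at that index, and discard redundant requests. The $r$-th request then reveals $v_r^\top X_{i_r}$ for a unit vector $v_r$. Given the past, this is normal with unit variance and mean $v_r^\top\mathbb EX_{i_r}$. By the chain rule, the laws of the transcript of $\Pi_0$ satisfy

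$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{B,\theta})=\frac12\,\mathbb E_0\sum_r\mathbb I(i_r\in B)(v_r^\top\theta)^2.$$

Given $D$, a fixed index lies in $B$ with probability at most $3D/n$. Also $\mathbb E_\pi(\theta\theta^\top\mid D)\preceq(2\kappa_D^2/p)I$. Therefore

$$\mathbb E_\pi\mathrm{KL}\le\frac{3N\Upsilon s\log(np)}{np}=\frac1{50}.$$

Pinsker's and Jensen's inequalities give $\mathbb E_\pi|\mathbb P_{B,\theta}(F_B)-\mathbb P_0(F_B)|\le0.1$. This again contradicts (15) and (16).

**Proof of (iii).** We use the second moment method (see Baraud 2002). Fix the largest $D\in\mathcal D$, so that $D>n/8$, and fix one $B\in\mathcal B_D$. Suppose a procedure reads at most $N\le n/(64\Upsilon)$ observations.

It can be simulated from $N$ i.i.d. Gaussian vectors with mean $\theta$ and covariance $I_p$. Supply the next vector whenever it reads a new index in $B$, and supply independent standard noise elsewhere. If the procedure is successful, the law of these vectors at $\theta=0$ and their mixture over the prior on $\theta$ are at total variation distance at least $1/2$.

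However, $N\kappa_D^2/s\le\frac18\log(np)\le\frac14\log p$. For independent draws $\theta,\theta'$ from the prior, the $\chi^2$-divergence of the mixture from the null law satisfies

$$1+\chi^2=\mathbb E\exp(N\theta^\top\theta')\le\Big(1+\frac{p^{1/4}}{\lfloor p/s\rfloor}\Big)^s\le\exp(2s^2p^{-3/4})\le\exp(2p^{-1/4}).$$

The total variation distance therefore tends to zero, a contradiction. ∎

*Proof of Corollary 2.* The lower bounds are Theorem 4; note that (6) forces $n$ to be large when $\Upsilon$ is large.

For the upper bounds, (6) shows that every member of $\mathcal P(\Upsilon,\Delta_0)$ satisfies the signal condition of Corollary 1. Take $C_\lambda\ge C_*$ and $q=\lfloor c\Upsilon\rfloor$, and let $m_0$ be the largest power of two not exceeding $\Delta_0/(C_1q)$. For small $c$ we have $m_0\ge g\vee\log(np)$.

`ThinFit` is then a fit-and-compare procedure. By Corollary 1, it is successful and satisfies (5). Since $m_0q>\Delta_0/(2C_1)$, we have $L\lesssim\log(n/\Delta_0)$, and Lemma 1 gives the stated costs. ∎

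# References

Arias-Castro, E., Candès, E. J. & Davenport, M. A. (2013), 'On the fundamental limits of adaptive sensing', *IEEE Transactions on Information Theory* **59**(1), 472–481.

Baranowski, R., Chen, Y. & Fryzlewicz, P. (2019), 'Narrowest-over-threshold detection of multiple change points and change-point-like features', *Journal of the Royal Statistical Society Series B* **81**(3), 649–672.

Baraud, Y. (2002), 'Non-asymptotic minimax rates of testing in signal detection', *Bernoulli* **8**(5), 577–606.

Feige, U., Raghavan, P., Peleg, D. & Upfal, E. (1994), 'Computing with noisy information', *SIAM Journal on Computing* **23**(5), 1001–1018.

Graf, M. & Thuot, V. (2026), 'The sample complexity of multiple change point identification under bandit feedback', arXiv:2605.13252.

Kaul, A., Jandhyala, V. K. & Fotopoulos, S. B. (2019), 'An efficient two step algorithm for high dimensional change point regression models without grid search', *Journal of Machine Learning Research* **20**(111), 1–40.

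Kovács, S., Bühlmann, P., Li, H. & Munk, A. (2023), 'Seeded binary segmentation: A general methodology for fast and optimal changepoint detection', *Biometrika* **110**(1), 249–256.

Kovács, S., Li, H., Haubner, L., Munk, A. & Bühlmann, P. (2020), 'Optimistic search: Change point estimation for large-scale data via adaptive logarithmic queries', arXiv:2010.10194.

Lazzaro, J. & Pike-Burke, C. (2025), 'Fixed-budget change point identification in piecewise constant bandits', *Proceedings of AISTATS*.

Li, W., Wang, D. & Rinaldo, A. (2023), 'Divide and conquer dynamic programming: An almost linear time change point detection methodology in high dimensions', *Proceedings of ICML*, 20065–20148.

Liaw, C., Mehrabian, A., Plan, Y. & Vershynin, R. (2017), 'A simple tool for bounding the deviation of random matrices on geometric sets', in *Geometric Aspects of Functional Analysis*, Springer, 277–299.

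Liu, B. & Liu, Y. (2026), 'A general U-statistic framework for high-dimensional multiple change-point analysis', arXiv:2607.11256.

Lu, Z., Banerjee, M. & Michailidis, G. (2017), 'Intelligent sampling for multiple change-points in exceedingly long time series with rate guarantees', arXiv:1710.07420.

Maeng, H., Wang, T. & Fryzlewicz, P. (2026), 'High-dimensional sparsity-adaptive multiple change-point detection', arXiv:2607.20928.

Pilliat, E., Carpentier, A. & Verzelen, N. (2023), 'Optimal multiple change-point detection for high-dimensional data', *Electronic Journal of Statistics* **17**(1), 1240–1315.

Qian, C., Wang, G., Wang, Z. & Zou, C. (2024), 'Changepoint detection in complex models: Cross-fitting is needed', arXiv:2411.07874.

Qian, C., Wang, G. & Zou, C. (2025), 'Reliever: Relieving the burden of costly model fits for changepoint detection', arXiv:2307.01150.

Verzelen, N., Fromont, M., Lerasle, M. & Reynaud-Bouret, P. (2023), 'Optimal change-point detection and localization', *The Annals of Statistics* **51**(4), 1586–1610.

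Xu, H., Wang, D., Zhao, Z. & Yu, Y. (2024), 'Change-point inference in high-dimensional regression models under temporal dependence', *The Annals of Statistics* **52**(3), 999–1026.

Yang, Z., Zhang, L., Liu, B. & Liu, Y., 'Fit first and detect later: A unified decoupled framework for change detection in high dimensions', manuscript.

Zou, C., Wang, G. & Li, R. (2020), 'Consistent selection of the number of change-points via sample-splitting', *The Annals of Statistics* **48**(1), 413–439.
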